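\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbf S}
\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathbf A}
\newcommand{\V}{\mathbf V}
\newcommand{\R}{\mathbf R}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\hSigma}{\hat{\boldsymbol\Sigma}}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\bf A Short Proof of the Error Bound for Graph-Guided Banding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
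Graph-guided banding estimates a covariance matrix whose nonzero entries join variables that are close on a known graph. Bien's main theorem on this method states that its squared Frobenius error is of order at most the number of entries in the true band divided by the sample size, up to a logarithm. The original proof uses optimality conditions and an auxiliary optimization problem to control the support of the estimator.

We prove the theorem by comparing the objective at two points, the estimate and the truth. The key fact takes one line of Cauchy--Schwarz: banding a matrix lowers its penalty by at least the $\ell_1$ norm of the deleted entries. No optimality conditions, duality, or support recovery are needed. The same lines cover the positive semidefinite version of the estimator, without the signal-strength and eigenvalue conditions imposed in the original paper.
\end{abstract}

\section{Introduction}
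\label{sec:intro}

A covariance matrix has many more entries than a typical sample can determine, so useful estimators rely on prior structure. For ordered variables, a standard choice is to discard the entries far from the diagonal \citep{BL08}. \citet{Bien19} extends this idea to $p$ variables that are the nodes of a known graph $G$, with shortest-path distance $d_G$.

\begin{defn}[\citealp{Bien19}]
A matrix is {\bf $B$-banded with respect to $G$} when its $jk$ entry vanishes for every pair with $d_G(j,k)>B$.
\end{defn}

Bien's estimator adapts to the unknown bandwidth through a latent overlapping group lasso penalty \citep{JOV09}, and his main result (Theorem 1 of that paper) bounds its Frobenius error. The penalty is awkward to analyze because it is defined by a minimization and its groups overlap. Existing work offers two ways forward.
\begin{enumerate}
\item One can {\bf locate the support first}. This is Bien's proof. It writes the Karush--Kuhn--Tucker conditions in the latent variables, introduces a second problem restricted to the true band, and verifies that its solution also solves the full problem. This shows that the bandwidth is not overestimated, and the same conditions then bound the error inside the band.
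\item One can {\bf appeal to a general oracle inequality}. The penalty can be rewritten as a blockwise form of the wedge norm of \citet{MMP13}. Such norms fall under the theory of weakly decomposable penalties of \citet[Theorem 4.1, Lemmas 5.1 and 6.1]{vdG14}. We have not seen this route written out for Bien's estimator. It requires a second variational formula for the penalty, bounds on two dual norms and an effective sparsity, and the general theorem itself.
\end{enumerate}

The proof given here works directly from the definition of the penalty. Lemma \ref{lem:band} shows that entries outside the true band cost at least their $\ell_1$ norm. This cancels everything the noise can contribute there. What remains involves only the entries inside the band, and Cauchy--Schwarz finishes the argument. The deterministic part of the proof consists of three displayed computations. We also prove the entrywise concentration bound that the original proof cites, so no result from the literature is assumed.

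Section \ref{sec:ggb} defines the estimator and states the theorem, and Section \ref{sec:discussion} discusses the argument. The complete proof is in Appendix \ref{app:main}.

The ingredients have precedents. Comparing the objective at the estimate and at the truth is the usual ``basic inequality'' of lasso theory \citep{BvdG11,NRWY12}. Lemma \ref{lem:band} is a weak decomposability inequality in the sense of \citet{vdG14}, an idea also present in \citet{Bach10} and \citet{OB12}. Van de Geer's paper is the closest to ours in method, and its Lemma 5.1 yields the analogous inequality for the wedge norm. Its Section 5.5 observes that the latent group norm, in general, lacks the property. Our contribution is to note that for Bien's groups and weights the inequality can be checked on each latent matrix separately, and that this check replaces the whole support analysis. The path-graph case of the theorem is due to \citet{YB17}, following work of \citet{BBX16} on a different penalty.

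\medskip
\noindent{\bf Notation:} For a set $g$ of index pairs, $\A_g$ is obtained from $\A$ by zeroing the entries outside $g$, and $\A^-=\A-\diag(\A)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We put $N=\max\{p,n\}$. Cited results are numbered as in the arXiv versions.

\section{Graph-guided banding with a single bandwidth}
\label{sec:ggb}

Let $\S=n^{-1}\sum_{i=1}^n(\X_i-\bar\X)(\X_i-\bar\X)^T$ be the sample covariance matrix of $n\ge2$ observations. For $0\le b\le M$, the groups and weights are
$$
g_b=\{jk:1\le d_G(j,k)\le b\},\qquad w_b=|g_b|^{1/2}.
$$
The default is $M=\diam(G)$, the largest finite distance in $G$. The penalty is
\begin{equation}
P(\A)=\min\Big\{\sum_{b=1}^Mw_b\|\V^{(b)}\|_F\ :\ \A^-=\sum_{b=1}^M\V^{(b)},\ \ \supp(\V^{(b)})\subseteq g_b\Big\}.
\label{eq:P}
\end{equation}
We set $P(\A)=\infty$ when no such decomposition exists, which absorbs Bien's constraint that $\A^-$ vanish outside $g_M$. The estimator is
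\begin{equation}
\hSigma_\lambda=\arg\min_{\bSigma\succeq\delta I_p}f(\bSigma),\qquad f(\bSigma)=\half\|\S-\bSigma\|_F^2+\lambda P(\bSigma),
\label{eq:ggb}
\end{equation}
where $\delta=-\infty$ means that there is no eigenvalue constraint.

\subsection{Theory}

We work under the two hypotheses of Bien's theorem.

\begin{ass}[sub-Gaussian marginals]
\label{ass:dist}
The observations are i.i.d.\ copies of a centered vector $(X_1,\ldots,X_p)$ with covariance $\bSigma^*$. There are constants $C,\bar\kappa>0$ such that $\bSigma^*_{jj}\le\bar\kappa$ and $\E e^{tX_j}\le e^{C\bSigma^*_{jj}t^2}$ for all $j$ and all $t\in\real$.
\end{ass}

\begin{ass}[growth of the dimension]
\label{ass:dim}
There is a constant $\gamma_1>0$ with $\log p\le\gamma_1n$.
\end{ass}

We have corrected two slips in the arXiv text of \citet{Bien19}. The factor $n^{-1}$ is missing there from the definition of $\S$, and the sub-Gaussian inequality is displayed only for $t\ge0$. The usual two-sided meaning of ``sub-Gaussian'' must be intended, since the theorem is false under the one-sided condition (Appendix \ref{app:onesided}).

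\subsubsection{Frobenius norm error}

Write $\gamma=\max\{\gamma_1,1\}$ and $x_0=160\,C\bar\kappa\gamma^{3/2}$.

\begin{thm}
\label{thm:main}
Let Assumptions \ref{ass:dist} and \ref{ass:dim} hold, and let $\bSigma^*$ be $B^*$-banded with respect to $G$, where $0\le B^*\le M$. Take $\lambda=x\sqrt{(\log N)/n}$ with $x\ge x_0$, and take $-\infty\le\delta\le\lambda_{\min}(\bSigma^*)$. Then, with probability at least $1-4/N$,
$$
\|\hSigma_\lambda-\bSigma^*\|_F^2\le4x^2\,\frac{(p+4|g_{B^*}|)\log N}{n}.
$$
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Theorem 1 of \citet{Bien19} is the case $\delta=-\infty$ and $M=\diam(G)$. The condition $B^*\le M$ is then no restriction, because the bands stop growing at $\diam(G)$.

The same proof gives Bien's Theorem 2, on correlation matrices. Let $\R^*$ and $\hat\R$ be the population and sample correlation matrices, and let $\hSigma_\lambda(\hat\R)$ solve \eqref{eq:ggb} with $\hat\R$ in place of $\S$.

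\begin{cor}
\label{cor:corr}
In Theorem \ref{thm:main}, suppose also that $\min_j\bSigma^*_{jj}\ge\kappa>0$, take $\delta=-\infty$, and replace $x_0$ by $2x_0/\kappa$. Then, with probability at least $1-4/N$,
$$
\|\hSigma_\lambda(\hat\R)-\R^*\|_F^2\le16x^2\,\frac{|g_{B^*}|\log N}{n}.
$$
\end{cor}
\begin{proof}
See Appendix \ref{app:corr}.
\end{proof}

\subsubsection{Positive semidefinite constraint}

The choice $\delta=0$ is always allowed in Theorem \ref{thm:main}. \citet[Theorem 4]{Bien19} states the rate for this choice under two further hypotheses: every entry of $\bSigma^*$ in $g_{B^*}$ exceeds $2\lambda$ in magnitude, and $\lambda_{\min}(\bSigma^*)$ is sufficiently large. Neither is needed for the Frobenius bound. All that our proof asks of the constraint set is that it contain $\bSigma^*$.

\section{Discussion}
\label{sec:discussion}

The proof uses two features of the penalty. Each weight is the square root of the size of its group, and the intersection of a group with the true band is again a group. Nesting matters only because it guarantees the second feature. Proposition \ref{prop:det} therefore holds, with the same proof, for any family of off-diagonal groups that is closed under intersection. An example is banding on an image with separate horizontal and vertical bandwidths. The groups of Bien's local-bandwidth estimator are not closed under intersection in general, and we make no claim about that estimator.

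The shorter route loses neither of the intermediate propositions in the original proof. Appendix \ref{app:extras} recovers both in a few lines.

\appendix

\section{Proof of Theorem \ref{thm:main} (Frobenius error)}
\label{app:main}

Write $g=g_{B^*}$ and $h=\{jk:d_G(j,k)>B^*\}$, so that the diagonal, $g$ and $h$ partition the entries. Two properties of $P$ are immediate from \eqref{eq:P}:
\begin{enumerate}
\item[(a)] $P(\A+\A')\le P(\A)+P(\A')$, by adding decompositions;
\item[(b)] $P(\V)\le|g_b|^{1/2}\|\V\|_F$ if $\supp(\V)\subseteq g_b$ and $0\le b\le M$, by using a single term (for $b=0$, $\V$ is zero).
\end{enumerate}

\begin{lem}
\label{lem:band}
Every matrix $\A$ satisfies $P(\A_g)+\|\A_h\|_1\le P(\A)$.
\end{lem}
\begin{proof}
Let $\V$ be supported in $g_b$. The set $g_b\cap g=g_{\min\{b,B^*\}}$ is a group, so (b) and Cauchy--Schwarz give
$$
P(\V_g)+\|\V_h\|_1\le|g_b\cap g|^{1/2}\|\V_g\|_F+|g_b\cap h|^{1/2}\|\V_h\|_F\le|g_b|^{1/2}\|\V\|_F.
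$$
We may assume $P(\A)<\infty$. Sum this inequality over the terms $\V=\V^{(b)}$ of a decomposition attaining $P(\A)$. The right sides add up to $P(\A)$. By (a) and the triangle inequality, the left sides add up to at least $P(\A_g)+\|\A_h\|_1$.
\end{proof}

\begin{prop}
\label{prop:det}
Suppose that $\bSigma^*_h=0$, that $\bSigma^*\succeq\delta I_p$, and that $\|\S-\bSigma^*\|_\infty\le\lambda$. Then $\|\hSigma_\lambda-\bSigma^*\|_F^2\le4\lambda^2(p+4|g|)$.
\end{prop}
\begin{proof}
Put $\hSigma=\hSigma_\lambda$ and $\bDelta=\hSigma-\bSigma^*$. The off-diagonal part of $\bSigma^*$ is $\hSigma_g-\bDelta_g$, and $\hSigma_h=\bDelta_h$. By (a), (b) and Lemma \ref{lem:band},
$$
P(\bSigma^*)\le P(\hSigma_g)+|g|^{1/2}\|\bDelta_g\|_F\le P(\hSigma)-\|\bDelta_h\|_1+|g|^{1/2}\|\bDelta_g\|_F.
$$
Now expand the square in $f(\hSigma)\le f(\bSigma^*)$, insert this bound, and apply Cauchy--Schwarz:
\begin{equation}
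\begin{aligned}
\half\|\bDelta\|_F^2
&\le\langle\S-\bSigma^*,\bDelta\rangle+\lambda\big[P(\bSigma^*)-P(\hSigma)\big]\\
&\le\lambda\big[\|\bDelta\|_1-\|\bDelta_h\|_1+|g|^{1/2}\|\bDelta_g\|_F\big]\\
&\le\lambda\big[p^{1/2}\|\diag(\bDelta)\|_F+2|g|^{1/2}\|\bDelta_g\|_F\big]
\le\lambda(p+4|g|)^{1/2}\|\bDelta\|_F.
\end{aligned}
\label{eq:chain}
\end{equation}
Hence $\|\bDelta\|_F\le2\lambda(p+4|g|)^{1/2}$.
\end{proof}

Theorem \ref{thm:main} follows at once from Proposition \ref{prop:det} and the next lemma. The lemma is standard, and the original proof takes it from \citet[Lemma 1 and Remark 4]{BBX16} and its supplement. For completeness we derive it by the textbook Chernoff argument; see \citet[Chapter 2]{Wain19} for the techniques.

\begin{lem}
\label{lem:conc}
Under Assumptions \ref{ass:dist} and \ref{ass:dim}, $\|\S-\bSigma^*\|_\infty\le x_0\sqrt{(\log N)/n}$ with probability at least $1-4/N$.
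\end{lem}
\begin{proof}
Let $Y_j=X_j/\sqrt{8C\bar\kappa}$, so that $\E e^{tY_j}\le e^{t^2/8}$ for all real $t$. If $Z$ is an independent standard normal variable, then
$$
\E e^{Y_j^2}=\E e^{\sqrt2ZY_j}\le\E e^{Z^2/4}=\sqrt2.
$$
For $W=\pm Y_jY_k$ we have $e^{|W|}\le\half(e^{Y_j^2}+e^{Y_k^2})$, so $\E e^{|W|}\le\sqrt2$. For $0\le s\le1$, the exponential series gives $e^{sW}\le1+sW+s^2(e^{|W|}-1)$. Therefore
$$
\E e^{sW}\le1+s\,\E W+s^2\le e^{s\E W+s^2}.
$$
The bound $\E e^{sW}\le e^{s\E W+s^2}$ also holds for $W=\pm Y_j$.

Choose $s=\sqrt{(\log N)/(\gamma n)}$, which is at most $1$ by Assumption \ref{ass:dim} and $\log n\le n$. Let a bar denote the average over the sample. By Markov's inequality, each $W$ above satisfies
$$
\P(\overline W-\E W>4\gamma s)\le e^{ns^2(1-4\gamma)}\le e^{-3\gamma ns^2}=N^{-3}.
$$
There are at most $2p^2+2p\le4N^2$ choices of $W$. Outside an event of probability at most $4/N$, we thus have, for all $j$ and $k$,
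$$
\frac{|\S_{jk}-\bSigma^*_{jk}|}{8C\bar\kappa}\le\big|\overline{Y_jY_k}-\E Y_jY_k\big|+|\overline{Y_j}|\,|\overline{Y_k}|\le4\gamma s+16\gamma^2s^2\le20\gamma^2s.
$$
Finally, $160\,C\bar\kappa\gamma^2s=x_0\sqrt{(\log N)/n}$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The remaining appendices are not used in it.

\section{Proof of Corollary \ref{cor:corr} (correlation matrix)}
\label{app:corr}

If $\S_{jj}=0$, we take row and column $j$ of $\hat\R$ from the identity matrix. Put $T_{jk}=\S_{jk}/(\bSigma^*_{jj}\bSigma^*_{kk})^{1/2}$, so that $T_{jk}=\hat\R_{jk}(T_{jj}T_{kk})^{1/2}$. On the event of Lemma \ref{lem:conc}, $|T_{jk}-\R^*_{jk}|\le\lambda/2$ for all $j,k$. In particular $T_{jj}$ and $T_{kk}$ lie within $\lambda/2$ of $1$, and so does their geometric mean. Since $|\hat\R_{jk}|\le1$, we get $|\hat\R_{jk}-T_{jk}|\le\lambda/2$, and hence $\|\hat\R-\R^*\|_\infty\le\lambda$.

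The proof of Proposition \ref{prop:det} is deterministic, so \eqref{eq:chain} holds with $(\hat\R,\R^*)$ in place of $(\S,\bSigma^*)$. The diagonal is neither penalized nor constrained, so the estimate has unit diagonal and $\diag(\bDelta)=0$. The last line of \eqref{eq:chain} then gives $\|\bDelta\|_F\le4\lambda|g|^{1/2}$. \qed

\section{The intermediate results of the original proof}
\label{app:extras}

Assume the hypotheses of Proposition \ref{prop:det}, and keep the notation of its proof.

\emph{The bandwidth is not overestimated when $\delta=-\infty$} \citep[Proposition 1]{Bien19}. Since $\|\S_h\|_\infty\le\lambda$, Lemma \ref{lem:band} gives
$$
0\ge f(\hSigma)-f(\hSigma-\hSigma_h)\ge\half\|\hSigma_h\|_F^2-\langle\S_h,\hSigma_h\rangle+\lambda\|\hSigma_h\|_1\ge\half\|\hSigma_h\|_F^2,
$$
so $\hSigma_h=0$.

\emph{The leading factor $4$ can be dropped} \citep[Proposition 2]{Bien19}. The function $f$ is $1$-strongly convex and $\hSigma$ minimizes it over a convex set containing $\bSigma^*$, so $f(\hSigma)+\half\|\bDelta\|_F^2\le f(\bSigma^*)$. Starting from this inequality doubles the left side of \eqref{eq:chain}. The result is $\|\bDelta\|_F^2\le\lambda^2(p+4|g|)$, which is exactly Bien's bound, now for every $\delta\le\lambda_{\min}(\bSigma^*)$.

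\section{Why Assumption \ref{ass:dist} is two-sided}
\label{app:onesided}

Take $p=1$ and $\delta=-\infty$, so that $\hSigma_\lambda=\S$. Let $X=3/2-U$, where $\P(U>u)=u^{-3}$ for $u\ge1$. Then $X$ has mean $0$ and variance $3/4$. For $t\ge0$, the inequality $e^{-tU}\le1-tU+t^2U^2/2$ gives $\E e^{tX}\le e^{3t^2/2}$, so the one-sided condition holds with $C=2$.

Suppose $U_1\le2$ and $U_i>2+2\sqrt n$ for some $i\ge2$. Then $\S\ge(U_i-U_1)^2/(2n)>2$, so the error exceeds $1$. This event has probability
$$
\tfrac78\Big[1-\big(1-(2+2\sqrt n)^{-3}\big)^{n-1}\Big]\sim\tfrac7{64}\,n^{-1/2},
$$
which is not $O(1/n)$. The conclusion of the theorem therefore fails under the one-sided condition.

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{Bach10}
Bach, F. (2010). Structured sparsity-inducing norms through submodular functions. \emph{Advances in Neural Information Processing Systems} 23. arXiv:1008.4220.

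\bibitem[Bickel and Levina(2008)]{BL08}
Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Annals of Statistics} 36, 199--227.

\bibitem[Bien(2019)]{Bien19}
Bien, J. (2019). Graph-guided banding of the covariance matrix. \emph{Journal of the American Statistical Association} 114, 782--792. arXiv:1606.00451.

\bibitem[Bien et~al.(2016)]{BBX16}
Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. \emph{Journal of the American Statistical Association} 111, 834--845. arXiv:1405.6210.

\bibitem[B\"uhlmann and van~de Geer(2011)]{BvdG11}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[Jacob et~al.(2009)]{JOV09}
Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. \emph{Proceedings of the 26th International Conference on Machine Learning}, 433--440.

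\bibitem[Micchelli et~al.(2013)]{MMP13}
Micchelli, C. A., Morales, J. M. and Pontil, M. (2013). Regularizers for structured sparsity. \emph{Advances in Computational Mathematics} 38, 455--489. arXiv:1010.0556.

\bibitem[Negahban et~al.(2012)]{NRWY12}
Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science} 27, 538--557. arXiv:1010.2731.

\bibitem[Obozinski and Bach(2012)]{OB12}
Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

\bibitem[van~de Geer(2014)]{vdG14}
van de Geer, S. (2014). Weakly decomposable regularization penalties and structured sparsity. \emph{Scandinavian Journal of Statistics} 41, 72--86. arXiv:1204.4813.

\bibitem[Wainwright(2019)]{Wain19}
Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

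\bibitem[Yan and Bien(2017)]{YB17}
Yan, X. and Bien, J. (2017). Hierarchical sparse modeling: a choice of two group lasso formulations. \emph{Statistical Science} 32, 531--560. arXiv:1512.01631.

\end{thebibliography}

\end{document}
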